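# Symmetry and the Cost of Non-Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every class of transitive permutation groups, how much a property tester can gain from adaptive queries when the property is invariant under those groups. The answer is governed by an integer $K$, the dimension of the class, which may be infinite. If $K$ is finite, any $q$ adaptive queries can be replaced by $O(q^K)$ non-adaptive ones. We show that this is optimal for testing: some invariant property has a tester with $O(1/\epsilon^2)$ queries, while its non-adaptive testers need $\tilde\Omega(1/\epsilon^{2K})$. If $K$ is infinite, some invariant Boolean property has an exponential gap.

We apply the construction to three standard settings: (1) dense graphs, where a single property shows that the quadratic cost of the Goldreich–Trevisan canonical tester is necessary even for query complexities polynomial in $1/\epsilon$; (2) $r$-uniform hypergraphs, where the optimal exponent is $r$; and (3) affine-invariant properties, where the gap is exponential.

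## 1 Introduction

Lower bounds for sampling algorithms are easiest to prove when the queries do not depend on the answers. Bar-Yossef's Jensen-Shannon technique [Bar03], for example, applies directly only to independent, identically distributed queries. It reaches general algorithms through a *canonical form*: if a function is symmetric under all permutations of its input, then uniform sampling simulates any algorithm at constant-factor cost.

Graphs, matrices, tensors, nested records and truth tables have smaller symmetry groups. In this paper we determine how good a non-adaptive canonical form can be for each transitive type of symmetry, when the approximation task is property testing.

**Motivation** To show that a canonical form is lossy, one can hide a bit in a tiny part of the input and leave a trail that only an adaptive algorithm can follow. This gives a promise problem, and it does not give a property. A tester must handle every input, including inputs with no trail at all. It may also ignore anything hidden in a tiny part of the input. So testers could conceivably have much better canonical forms than general algorithms.

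This difficulty is visible already for graphs. The canonical tester of [GT03] squares the number of queries. Near-quadratic gaps are known, but they require either a property that depends on $\epsilon$ [Hur11] or query complexities that grow with the graph [GW21].

**Summary of contributions** The dimension $K$ of a class of groups is, roughly, the number of freely permuted labels needed to specify an input position (Definition 2.3). It is 1 for sequences, 2 for graphs and matrices, and $r$ for $r$-uniform hypergraphs and for records nested to depth $r$. It is infinite for cyclic and affine groups.

Our main result, Theorem 3.1, says that the dimension determines the adaptivity gap in property testing. For finite $K$ we construct an invariant property with adaptive complexity $O(\epsilon^{-2})$ and non-adaptive complexity $\tilde\Omega(\epsilon^{-2K})$. This matches the general $O(q^K)$ simulation up to logarithmic factors. For infinite $K$ we construct a Boolean property with complexities $O(\epsilon^{-2})$ and $2^{\epsilon^{-\Omega(1)}}$. In both cases the property does not depend on $\epsilon$, and the number of adaptive queries does not depend on the input size.

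For primitive groups with $K\ge2$ the property is Boolean in the finite case too. In particular, one graph property has complexities $O(\epsilon^{-2})$ and $\tilde\Omega(\epsilon^{-4})$.

**Methodology** We first show that a symmetric input can serve as a *memory*. It stores $N$ bits, and a typical bit can be read with few adaptive queries, even after the input has been permuted and slightly corrupted. In dimension $K$, a reader with $\tilde O(q)$ queries can address $\Omega(q^K)$ bits. We fill the memory with a pointer-chasing instance, which is easy with adaptivity and hard without it.

We then turn this promise problem into a property, without ever testing that the input is a valid memory. We average the acceptance probability of the pointer-chasing algorithm over a noise process that writes ones. A small multiple of this average is added to the density of ones, and the property is defined by a threshold on the sum. On *every* input below the threshold, some single change raises the sum by a definite amount. Hence estimating the sum suffices for testing. Different values of $\epsilon$ are served by disjoint ranges of the density.

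**Related work** Canonical forms for symmetric functions appear in [BKS01, Bar03], and for graph properties in [GT03]. Goldreich and Ron [GR11] found a graph property with complexities $\tilde O(1/\epsilon)$ and $\Omega(\epsilon^{-3/2})$, and conjectured that the exponent can approach 2. Hurwitz [Hur11] and Goldreich and Wigderson [GW21] obtained the near-quadratic gaps mentioned above. Our graph result attains exponent 2 for a single property. It does not prove the conjecture in its literal form, since our adaptive complexity is $\epsilon^{-2}$ rather than $\epsilon^{-1}$.

For promise problems, Ben-David *et al.* [BCG+20] classified the primitive groups that allow large quantum speedups. Our case analysis in infinite dimension follows their decomposition into primitive components. The recent preprint [SQS26] treats arbitrary groups through an exponent parameter of the same kind as ours, and also considers classical non-adaptive simulation. We therefore claim no novelty for the dimension, or for the exponent in Theorem 4.1. We prove that theorem to keep the paper self-contained. Our contribution is the matching result for property testing, in Sections 5–7.

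Pointer chasing is a standard source of adaptivity gaps (see [CG18]). The use of a fixed random pattern to reveal how an input was permuted follows [GKNR12, GW21].

Section 2 reviews the group theory we need. Section 3 describes the model and states the main theorem. Section 4 gives the canonical form. Section 5 turns memories into properties, and Section 6 constructs memories. Section 7 derives the main theorem and the applications.

## 2 Preliminaries

### 2.1 Notations and conventions

Inputs are vectors $\mathbf x\in\mathcal X^\Omega$, where $\Omega$ is a set of $n$ positions. For a permutation $\pi$ of $\Omega$ we write $(\mathbf x\circ\pi)_\omega=\mathbf x_{\pi(\omega)}$. The fraction of positions at which $\mathbf x$ and $\mathbf y$ differ is $\mathrm{dist}(\mathbf x,\mathbf y)$. Logarithms are to base 2. The notation $\tilde\Omega$ hides polylogarithmic factors. When a class of groups is fixed, implied constants may depend on it.

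### 2.2 Permutation groups

Let $G$ be transitive on $\Omega$. A *chain* is a strictly refining sequence of $G$-invariant partitions, from $\{\Omega\}$ to the partition into singletons. Two consecutive partitions form a *level*. Each block of the coarser partition splits into the same number of *children*, called the *degree* of the level. The group induced on these children by the stabilizer of the block is the *component* of the level. In a maximal chain all components are primitive.

We identify the children of each block with those of one reference block, by means of a fixed element of $G$. Every $\pi\in G$ then maps the children of a block to the children of its image by an element of the component.

A level is *lettered*, with parameters $(m,a,\ell)$ and $1\le a\le m/2$, if its component is a subgroup of $S_m\wr S_\ell$ acting on $\binom{[m]}{a}^\ell$. In other words, each block has $\ell$ *parts* of $m$ *letters* each, and a child is a set containing $a$ letters from every part. The group maps letters to letters and parts to parts. The *weight* of the level is $k=a\ell$. Every level of degree $m$ is lettered with parameters $(m,1,1)$.

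A lettered level is a *Cameron level* if its component contains $A_m^\ell$. We use one consequence of the classification of finite simple groups.

**Theorem 2.1 (Maróti [Mar02]).** *A primitive group of degree $d>24$ either lies between $A_m^\ell$ and $S_m\wr S_\ell$ in the action above, or has order less than $d^{1+\log d}$.*

We also use the fact that $A_m$ has no proper subgroup of index less than $m$ when $m\ge5$. The following form of Goursat's lemma is proved in Appendix A.

**Proposition 2.2.** *Let a group $H$ act on sets $F,F'$ of size at least 7, inducing at least the alternating group on each. Exactly one of the following holds.*

1. *There is an $H$-equivariant bijection $F\to F'$. In this case it is unique.*
2. *The kernel of each action induces at least the alternating group on the other set.*

### 2.3 Dimension

Let $\mathcal G$ be a class of finite transitive groups. Fix a maximal chain for each group, and fix parameters for each Cameron level.

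**Definition 2.3.** The *dimension* of $\mathcal G$ is the least integer $K$ for which there is a constant $D$ such that, for every $G\in\mathcal G$:

1. the chain has at most $D$ levels; and
2. the levels of degree greater than $D$ are Cameron levels, of total weight at most $K$.

If there is no such $K$, the dimension is infinite.

Dimension zero means that $n$ is bounded, and we exclude this case. Theorem 3.1 implies that the dimension does not depend on the choices made.

## 3 The sampling model

A sampling algorithm is a randomized algorithm that queries positions of its input. We count only its worst-case number of queries. It is *non-adaptive* if the positions it queries depend only on its coins.

As in [Bar03], an approximation problem assigns a set $A(\mathbf x)$ of acceptable outputs to each input. The problem is *$G$-symmetric* if there is a function $g$ such that, for all $\mathbf x$ and all $\pi\in G$,
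$$y\in A(\mathbf x\circ\pi)\quad\Longrightarrow\quad g(y,\pi)\in A(\mathbf x).$$

A *property* is a non-empty set $\Pi\subseteq\mathcal X^\Omega$. An *$\epsilon$-tester* accepts members of $\Pi$ and rejects inputs at distance more than $\epsilon$ from $\Pi$, each with probability at least $2/3$. If $\Pi$ is closed under $G$, testing it is a $G$-symmetric problem. A *$\mathcal G$-invariant property* consists of one such set $\Pi_G$ for each $G\in\mathcal G$. The alphabet is finite and may depend on $G$. The property is *Boolean* if the alphabet is always $\{0,1\}$.

**Theorem 3.1 (Main theorem).** *Let $\mathcal G$ be a class of transitive groups of dimension $K\ge1$. There is a $\mathcal G$-invariant property that has an $\epsilon$-tester with $O(\epsilon^{-2})$ queries, for all $\epsilon$ and all $G\in\mathcal G$, and that satisfies the following.*

1. *If $K<\infty$, then for every sufficiently small $\epsilon$ there is a $G\in\mathcal G$ on which non-adaptive $\epsilon$-testers need $\tilde\Omega(\epsilon^{-2K})$ queries. If the groups are primitive and $K\ge2$, the property can be taken Boolean.*
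2. *If $K=\infty$, the property is Boolean. For arbitrarily small $\epsilon$ there is a $G\in\mathcal G$ on which non-adaptive $\epsilon$-testers need $2^{\epsilon^{-c}}$ queries, where $c>0$ is an absolute constant.*

The next section shows that the exponent in Part 1 cannot be increased.

## 4 Canonical forms in finite dimension

**Theorem 4.1.** *Let $\mathcal G$ have dimension $K<\infty$. For every $G\in\mathcal G$ and every $q$ there is a set $U\subseteq\Omega$ of size $O(q^K)$ with the following property. Any $G$-symmetric problem that can be solved with $q$ queries can be solved, with the same error bound, by querying $\pi(U)$ for a uniform $\pi\in G$.*

The theorem follows from a lemma which says that queries can be moved into $U$ one at a time.

**Lemma 4.2.** *There are a set $U$ of size $O(q^K)$ and a deterministic rule with the following property. The rule receives positions $\omega_1,\ldots,\omega_q$ one by one. After $\omega_j$ it produces $\sigma_j\in G$ such that $\sigma_j(\omega_j)\in U$ and $\sigma_j(\omega_i)=\sigma_i(\omega_i)$ for all $i<j$.*

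*Proof (of Theorem 4.1).* Read $\mathbf x$ on $\pi(U)$. Run the given algorithm, and answer its $j$-th query $\omega_j$ with $\mathbf x_{\pi\sigma_j(\omega_j)}$. Let $\sigma$ be the last permutation produced. The run is exactly the run on $\mathbf x\circ(\pi\sigma)$. If it outputs $y$, we output $g(y,\pi\sigma)$.

Fix $\mathbf x$ and the algorithm's coins. The product $\pi\sigma$ determines the run, hence $\sigma$, and hence $\pi$. So $\pi\mapsto\pi\sigma$ is a bijection of $G$. Therefore $\pi\sigma$ is uniform and independent of the coins, and the error bound is preserved. $\square$

*Proof (of Lemma 4.2).* Informally, we keep $O(q)$ choices for each letter. The difficulty is that fixing a letter of one block may fix letters of other blocks, so the retained choices must be consistent.

**The tree.** Take $D$ as in Definition 2.3. Increase it so that $D\ge\max(K!,6)$ and so that all levels of degree greater than $D$ have $m>K!+K+7$.

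Describe a position by a sequence of choices. At a level of degree at most $D$, choose a child. At any other level, choose an ordering of the parts, and then choose the letters of the child one by one, part after part. These sequences form a rooted tree of depth $h\le D+2K$. The group $G$ acts on the tree, and the leaves map equivariantly onto $\Omega$.

Nodes of equal depth have equally many children. At most $K$ depths choose letters, and all other nodes have at most $D$ children.

The stabilizer of a node that chooses a letter induces at least the alternating group on its children. Indeed, at most $K!$ nodes represent a given block. So the stabilizer of such a node induces a subgroup of index at most $K!<m$ in the component. This subgroup contains $A_m^\ell$. Fixing the letters already chosen leaves an alternating group on the remaining ones.

Let $\tau=(q+3)h$. By the pigeonhole principle, there is a $T$ with $D\le T\le D+K\tau$ such that no node has a number of children in $(T,T+\tau]$. Call a node *big* if it has more than $T+\tau$ children, and *small* otherwise.

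Below, $W$ denotes a subtree that contains the root and has $|W|\le\tau$ other nodes. Its pointwise stabilizer is $H_W$. The path from the root to $v$ is $[v]$. For a big $v\in W$, let $F_v(W)$ be the set of children of $v$ that are not fixed by $H_W$. Two big nodes $u,v\in W$ are *linked in $W$* if there is an $H_W$-equivariant bijection $F_u(W)\to F_v(W)$.

**Claim 4.3.** *Let $u,v\in W$ be big.*

1. *$H_W$ fixes at most $|W|$ children of $v$, and induces at least the alternating group on $F_v(W)$.*
2. *Add to $W$ a child $\beta$ of a node $w\in W$. If $w$ is big and linked to $v$, and $\beta\in F_w(W)$, then $F_v$ loses exactly the image of $\beta$. Otherwise $F_v$ does not change.*
3. *Adding a node does not change whether $u$ and $v$ are linked. If they are, the new bijection is a restriction of the old one.*

*Proof.* Assume Part 1 for $W$. We derive Parts 2 and 3, and show that the new stabilizer is still at least alternating on each $F_v$. All these sets have size greater than $T$. Let $N_v$ be the kernel of the action of $H_W$ on $F_v(W)$.

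If $w$ is small, or $\beta$ is already fixed, the new stabilizer has index at most $T$ in $H_W$. A subgroup of such index retains every alternating action on these sets. This applies to $H_W$ and to each $N_v$, so nothing changes.

Now let $w$ be big and $\beta\in F_w(W)$. If $v$ is linked to $w$, we are taking a point stabilizer in the action on $F_v$. If not, $N_w$ fixes $\beta$ and is at least alternating on $F_v$, by Proposition 2.2. This gives Part 2, and shows that linked pairs remain linked.

Suppose $u,v$ are not linked. Then one of them, say $u$, is not linked to $w$. Both $N_v$ and $N_w$ are at least alternating on $F_u$. Hence so is the commutator subgroup $[N_v,N_w]\le N_v\cap N_w$. This subgroup fixes $\beta$ and all of $F_v$, so $u$ and $v$ remain unlinked.

Part 1 now follows by induction on $|W|$. It holds for $W=[v]$. Otherwise remove a leaf of $W$ that lies outside $[v]$, and apply the step above. $\square$

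Let $\alpha,\beta$ be children of big nodes $u,v$. Write $\alpha\sim\beta$ if $u,v$ are linked in $[u]\cup[v]$ and the bijection takes $\alpha$ to $\beta$.

**Claim 4.4.** *A child $\alpha$ of a big node $v\in W$ is fixed by $H_W$ if and only if $\alpha\sim\beta$ for some $\beta\in W$. Both $\sim$ and linking are equivalence relations.*

*Proof.* If $\alpha\sim\beta\in W$, then $\alpha$ is fixed, by equivariance. Conversely, grow $[v]$ into $W$ one node at a time. By Claim 4.3, the node $\beta$ whose addition fixes $\alpha$ satisfies $\alpha\sim\beta$.

Reflexivity and symmetry are clear. For big nodes $u,v,w$, put $W=[u]\cup[v]\cup[w]$. Composing bijections in $W$ and using Part 3 of Claim 4.3 shows that linking is transitive.

Now let $\alpha\sim\beta\sim\gamma$ have parents $u,v,w$. Neither $H_{[u]\cup[v]}$ nor $H_{[v]\cup[w]}$ fixes $\beta$. By the first assertion, $H_W$ does not fix it either. So the bijections in $W$ take $\beta$ to $\alpha$ and to $\gamma$. Their composition, together with Part 3, gives $\alpha\sim\gamma$. $\square$

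**The set $U$.** In each class of linked nodes, choose one node and *mark* $\tau$ of its children. Mark also all nodes equivalent to these. Every big node then has between $\tau-2h$ and $\tau$ marked children.

Call a path from the root *good* if it leaves each big node through a marked child. Let $U$ be the set of positions represented by good paths to leaves. Then
$$|U|\le D^h\max(T,\tau)^K=O(q^K).$$

Choose a leaf for each position. We maintain a permutation $\sigma$ that maps the paths of all earlier queries to good paths. Given a new query, consider the image of its path under $\sigma$. Suppose this image first fails to be good at a child $\beta$ of a big node $w$. Let $W$ be the union of $[w]$ and the earlier images, so that $|W|<qh$.

By Claim 4.4, $H_W$ does not fix $\beta$, since otherwise $\beta$ would be marked. Since $\tau-2h>|W|$, the set $F_w(W)$ contains a marked child. Some $\varphi\in H_W$ takes $\beta$ to that child. Replace $\sigma$ by $\varphi\sigma$ and continue down the path. The earlier images do not move. $\square$

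## 5 Reduction from pointer chasing to testing

In this section we show that a group with large memories has a property with a large adaptivity gap. We first define memories, and then give the reduction.

### 5.1 Memories

The alphabet contains a distinguished symbol 1 and at least one other symbol. The fraction of ones in $\mathbf x$ is $\mathrm{dens}(\mathbf x)$.

**Definition 5.1.** An *$(N,Q,\rho)$-memory* for $G$ consists of a map $\mathbf w\mapsto\mathbf x_{\mathbf w}$ from $\{0,1\}^N$ to $\mathcal X^\Omega$, and a $Q$-query algorithm called the *reader*, such that:

1. Each coordinate of $\mathbf x_{\mathbf w}$ depends on at most one bit of $\mathbf w$.
2. Suppose $\mathrm{dist}(\mathbf y,\mathbf x_{\mathbf w}\circ\pi)\le\rho$ for some $\pi\in G$. Given access to $\mathbf y$ and a uniform address $c\in[N]$, the reader returns $\mathbf w_c$ with probability at least $1-\log^{-3}N$.

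By the first condition,
$$\mathrm{dens}(\mathbf x_{\mathbf w})=d+\sum_c a_c\left(\mathbf w_c-\tfrac12\right),\qquad \sum_c|a_c|\le1.$$
We call $d$ the *mean density* of the memory, and $\max_c|a_c|$ its *load*. The memory *fits scale $\delta$* if
$$Q\log^2N\le\delta^{-2}\le n,\qquad \rho\ge110\delta,\qquad \text{load}\le\delta^3.$$

### 5.2 The reduction

**Theorem 5.2.** *There are absolute constants $\delta_0$ and $N_0$ for which the following holds. Let $0\le d\le1/2$, and let $\mathcal S$ be a non-empty set of powers of two, each at most $\delta_0$. Suppose that for each $\delta\in\mathcal S$ the group $G$ has a memory over $\mathcal X$ that has $N_\delta\ge N_0$ bits, fits scale $\delta$, and has mean density within $\delta/2$ of $d$. Then there is a $G$-invariant property $\Pi\subseteq\mathcal X^\Omega$ such that:*

1. *For every $\epsilon$, $\Pi$ has an $\epsilon$-tester with $O(\epsilon^{-2})$ queries.*
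2. *For every $\delta\in\mathcal S$, any non-adaptive $(\delta/50)$-tester for $\Pi$ makes $\Omega(N_\delta/\log^2N_\delta)$ queries.*

*The implied constants are absolute.*

We begin with the contents of the memory.

**Lemma 5.3.** *Given an $(N,Q,\rho)$-memory with $N\ge N_0$, there are distributions $\mu_0,\mu_1$ on $\{0,1\}^N$ and an algorithm $\Delta$ with $O(Q\log^2N)$ queries such that:*

1. *The acceptance probability of $\Delta$ is $G$-invariant. On inputs within distance $\rho$ of $\mathbf x_{\mathbf w}$, for $\mathbf w$ in the support of $\mu_z$, it outputs $z$ with probability at least $0.95$.*
2. *For some $R=\Theta(N/\log^2N)$, the restrictions of $\mu_0$ and $\mu_1$ to any $R/2$ bits are within statistical distance $2^{-9}$.*
3. *Under either distribution, the expectation of $\mathrm{dens}(\mathbf x_{\mathbf w})$ is the mean density, and its variance is at most the load.*

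*Proof.* Let $r$ be the largest integer with $2(r+1)(r+10)2^r\le N$. Put $R=2^r$ and $L=r+10$. Take $L$ layers of $R$ records each. Join consecutive layers by independent uniform matchings, so that the records form $R$ disjoint paths.

A record holds an $r$-bit pointer to its successor (zero in the last layer) and one *share* bit. Under $\mu_z$ the shares are uniform, subject to having parity $z$ along each path. Each bit of a record is stored in $\mathbf w$ as a uniformly random pair of bits with that parity. The unused bits of $\mathbf w$ are uniform.

The algorithm $\Delta$ composes its input with a uniform element of $G$. It then follows a uniformly chosen path by means of the reader, and outputs the parity of the shares. Each address lies on the chosen path with probability at most $1/R$. So the error is at most $(N/R)\log^{-3}N=O(1/\log N)$. This proves Part 1.

A set of $R/2$ bits touches at most half of each layer. The probability that it touches all the records of some path is at most $R\cdot2^{-(L-1)}=2^{-9}$. Given any matchings for which this does not happen, the shares it touches are uniform for both values of $z$. This proves Part 2.

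Given the records, every bit of $\mathbf w$ is uniform, and the pairs and unused bits are mutually independent. The conditional expectation of the density is therefore the mean density. The conditional variance is at most $\frac12\sum_c a_c^2\le\max_c|a_c|$. This proves Part 3. $\square$

*Proof (of Theorem 5.2).* Let $T_t\mathbf x$ be obtained by overwriting each coordinate of $\mathbf x$ with 1, independently with probability $1-e^{-t}$. Note that $T_sT_t\mathbf x$ is distributed as $T_{s+t}\mathbf x$.

For $\delta\in\mathcal S$, let $p_\delta$ be the acceptance probability of the algorithm of Lemma 5.3. Define
$$\bar p_\delta(\mathbf x)=\frac1\delta\int_0^\delta \mathrm E\,[p_\delta(T_t\mathbf x)]\,dt,\qquad s_\delta(\mathbf x)=\mathrm{dens}(\mathbf x)+\frac\delta8\,\bar p_\delta(\mathbf x),\qquad\theta_\delta=d+\delta.$$
A coin of bias $\bar p_\delta(\mathbf x)$ can be tossed with $O(\delta^{-2})$ queries. The property is $\Pi=\bigcup_{\delta\in\mathcal S}\Pi_\delta$, where
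$$\Pi_\delta=\{\mathbf x:\ \mathrm{dens}(\mathbf x)<\theta_\delta+1/n\ \text{ and }\ s_\delta(\mathbf x)\ge\theta_\delta\}.$$
It is $G$-invariant. Every input with exactly $\lceil\theta_\delta n\rceil$ ones belongs to $\Pi_\delta$. Every member of $\Pi_\delta$ has its density in the *window* $[d+7\delta/8,\ d+\delta+1/n)$.

Put $e_\delta(\mathbf x)=\max\{0,\ \mathrm{dens}(\mathbf x)-\theta_\delta,\ \theta_\delta-s_\delta(\mathbf x)\}$. Members of $\Pi_\delta$ have $e_\delta<1/n$. The next claim is a converse, and it holds for arbitrary inputs.

**Claim 5.4.** *For every $\mathbf x$, $\ \mathrm{dist}(\mathbf x,\Pi_\delta)\le2e_\delta(\mathbf x)+1/n$.*

*Proof.* If $\mathrm{dens}(\mathbf x)\ge\theta_\delta$, remove ones until $\lceil\theta_\delta n\rceil$ remain. This moves $\mathbf x$ by at most $e_\delta(\mathbf x)$.

Otherwise, let $\mathbf x^\omega$ denote $\mathbf x$ with position $\omega$ set to 1. Differentiating $\mathrm E[\bar p_\delta(T_s\mathbf x)]$ at $s=0$ gives
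$$\sum_{\omega:\,\mathbf x_\omega\ne1}\big(\bar p_\delta(\mathbf x^\omega)-\bar p_\delta(\mathbf x)\big)=\frac{\mathrm E[p_\delta(T_\delta\mathbf x)]-p_\delta(\mathbf x)}{\delta}\ \ge\ -\frac1\delta .$$
Since $\theta_\delta\le3/4$, the sum has at least $n/4$ terms. So some term is at least $-4/(\delta n)$. Setting that position to 1 raises $s_\delta$ by at least $1/n-1/(2n)=1/(2n)$.

Repeat this step as long as $s_\delta<\theta_\delta$. The density is below $\theta_\delta$ before each step, so the process ends in $\Pi_\delta$. It takes at most $2ne_\delta(\mathbf x)+1$ steps. $\square$

**The tester.** If $\epsilon<10/n$, read the whole input. Otherwise, members of $\Pi$ have $e_\delta<\epsilon/10$ for some $\delta$. By Claim 5.4, inputs at distance more than $\epsilon$ from $\Pi$ have $e_\delta>0.45\epsilon$ for all $\delta$.

Estimate the density to within $\epsilon/20$. Discard each scale whose window is more than $\epsilon$ away from the estimate. For the remaining scales, estimate $\frac\delta8\bar p_\delta(\mathbf x)$ to within $\epsilon/20$ as follows.

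- If $\delta\le\epsilon/4$, use the estimate 0.
- If $\delta>\epsilon/4$, toss the coin $O(\delta^2/\epsilon^2)$ times. This costs $O(\epsilon^{-2})$ queries.

Only $O(1)$ scales of the second kind remain, because the windows are geometrically spaced. So with probability at least $2/3$, each remaining $e_\delta$ is estimated to within $\epsilon/10$, and no scale with $\mathbf x\in\Pi_\delta$ is discarded. Accept if and only if some estimate is at most $\epsilon/4$. This proves Part 1.

**The lower bound.** Fix $\delta\in\mathcal S$. Draw $\mathbf w\sim\mu_z$ and let $\mathbf x=T_t\mathbf x_{\mathbf w}$. Choose $t$, independently of $z$, so that the expected density of $\mathbf x$ is $\theta_\delta-\delta/16$. The assumption on the mean density makes this possible with $1-e^{-t}\le3\delta$.

The variance of $\mathrm{dens}(\mathbf x)$ is at most $\delta^3+3\delta/n\le4\delta^3$. By Chebyshev's inequality, with probability $1-O(\delta)$,
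$$\big|\mathrm{dens}(\mathbf x)-(\theta_\delta-\delta/16)\big|\le\delta/100\qquad\text{and}\qquad\mathrm{dist}(\mathbf x,\mathbf x_{\mathbf w})\le4\delta. \tag{1}$$

Assume (1), and let $\mathbf y$ be within distance $\delta/50$ of $\mathbf x$. For $s\le\delta$, Markov's inequality gives $\mathrm{dist}(T_s\mathbf y,\mathbf y)\le100\delta$ with probability at least $0.99$. In that event $T_s\mathbf y$ is within distance $\rho$ of $\mathbf x_{\mathbf w}$. Hence $|\bar p_\delta(\mathbf y)-z|\le0.06$.

If $z=1$, then $\mathrm{dens}(\mathbf x)<\theta_\delta$ and
$$s_\delta(\mathbf x)\ge\theta_\delta+\delta\left(\tfrac{0.94}8-\tfrac1{16}-\tfrac1{100}\right)>\theta_\delta .$$
So $\mathbf x\in\Pi$. If $z=0$, then
$$s_\delta(\mathbf y)\le\theta_\delta+\delta\left(\tfrac{0.06}8-\tfrac1{16}+\tfrac1{100}+\tfrac1{50}\right)<\theta_\delta .$$
Moreover, $\mathrm{dens}(\mathbf y)$ lies in $[d+0.9\delta,\ d+\delta]$, which meets no other window. So $\mathbf x$ is at distance more than $\delta/50$ from $\Pi$.

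A $(\delta/50)$-tester therefore distinguishes $z=0$ from $z=1$ with advantage $1/3-O(\delta)$. If it is non-adaptive and makes at most $R/2$ queries, it sees a randomized function of at most $R/2$ bits of $\mathbf w$, chosen in advance. This contradicts Part 2 of Lemma 5.3. $\square$

## 6 Constructions of memories

We give two constructions. The first uses a large alphabet and works across many levels. The second is Boolean and works within one level.

### 6.1 Reading by search

Suppose every position stores its original name. A reader can then search for a wanted address one letter at a time. The costs of the searches add, while the numbers of addresses multiply.

**Lemma 6.1.** *In a chain for $G$, select lettered levels of weights $k_j$ and total weight $K$. Let $q\ge2$ and $u\ge1$ be integers, and suppose that $m\ge2qK$ at every selected level. Suppose also that $q\ge K^2$, or that all $k_j=1$.*

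*Then there is an encoding of $N=\prod_j\binom q{k_j}$ bits over the alphabet $\Omega\times\{0,1\}$ that satisfies Condition 1 of Definition 5.1. It has a reader with $O(Kqu)$ queries whose error, on a uniform address and at any distance $\rho$, is at most*
$$2Ke^{-u}+36Ku\rho .$$
*If all $k_j=1$, the alphabet can be taken to be $[q]^K\times\{0,1\}$.*

*Proof.* At each selected level, color every part of every block with $q$ colors, as evenly as possible. The *address* of a position lists, for each selected level, the colors of the letters of the child that contains it. The address is *valid* if no color repeats within a level. There are $N$ valid addresses. Position $\omega$ stores $(\omega,\mathbf w_c)$ if it has a valid address $c$, and $(\omega,0)$ otherwise.

Consider the input $\mathbf x_{\mathbf w}\circ\pi$. Given a letter $\alpha$ of some block, the reader can *probe* it as follows. It chooses two random children whose only common letter is $\alpha$, and queries a uniform position in each. (In weight 1 the two children coincide.) The answers reveal the images of these children under $\pi$, hence $\pi(\alpha)$, and hence its color. In weight 1 it suffices to store the color instead of the name.

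The reader orders the colors of the requested address at random within each level. This gives $K$ *target* colors. It then descends the chain.

- At an unselected level, it moves to a uniform child.
- At a selected level, it assigns $a$ targets to each part. For each target, it probes $2qu$ uniform letters of that part and keeps the first one of the target color. It moves to the child formed by the letters it kept.

Finally it reads the bit stored at the position it has reached. It gives up if a search fails or the kept letters are not distinct.

We first analyze the run with independent uniform targets, stopping at the end of a level whose targets are not distinct. Consider the uncorrupted input. Each search fails with probability at most $e^{-u}$. A given letter is kept with probability at most
$$\frac1{q\lfloor m/q\rfloor}\le\frac1{m(1-1/(2K))},$$
and the searches within a level are independent. Since $(1-1/(2K))^{-K}\le2$, every block is reached with at most twice its uniform probability. Each query is uniform within the current block. So each query hits a fixed set of density $\rho$ with probability at most $2\rho$.

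Now run the reader on the corrupted input with the same coins. The two runs can first diverge in a search only if some probe meets a corrupted position, and its true or reported color equals the target. The target is independent of these probes. So this has probability at most $2qu\cdot4\rho\cdot2/q=16u\rho$ per search. The final query is corrupted with probability at most $2\rho$.

The total is at most $Ke^{-u}+18Ku\rho$. A uniform valid address corresponds to conditioning on distinct targets within each level. That event has probability at least $1/2$, which gives the stated bound. $\square$

### 6.2 Reading through a chart

A Boolean position cannot store its name. Instead, the reader samples a structured piece of the input, and recognizes it from a fixed random pattern.

**Definition 6.2.** A *chart* for $G$ with balance $\Lambda\ge1$ consists of a naming map $\lambda:\Omega\to\mathcal C$, a random map $\kappa:\mathcal B\to\Omega$, and a family $\mathcal H$ of maps $\mathcal B\to\mathcal C$, such that:

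1. $\kappa(b)$ is uniform on $\Omega$ for each $b\in\mathcal B$.
2. For each $f\in\mathcal H$ and $c\in\mathcal C$, the set $f^{-1}(c)$ has density between $1/(\Lambda|\mathcal C|)$ and $\Lambda/|\mathcal C|$ in $\mathcal B$.
3. For each $\pi\in G$, we have $\lambda\pi\kappa\in\mathcal H$ with probability at least $1-\Lambda/|\mathcal C|$.

A chart for the component of a level gives a chart for $G$ with the same $\mathcal C$, $\mathcal H$ and $\Lambda$. Name each position by the child that contains it. To draw $\kappa$, choose a uniform block, apply the component's random map to its children, and choose a uniform position within each child.

**Lemma 6.3.** *Fix $\Lambda$. Suppose $G$ has a chart with $M=|\mathcal C|$ sufficiently large and $\log|\mathcal H|\le M^{2/3}$. Then $G$ has a Boolean memory with*
$$M/4\le N\le M,\qquad Q=O\big(\log(2|\mathcal H|)\cdot\log^9M\big),\qquad\rho=\log^{-8}M .$$
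*Its load is at most $2\Lambda/M$, and its mean density is within $\sqrt{2\Lambda/M}$ of $1/2$.*

*Proof.* Let $\xi=\log^{-4}M$. Give each name an independent uniform *role* from $\{0,1,\mathrm{data}\}$. The data names are the addresses. A position with name $c$ stores $\mathbf w_c$ if $c$ is an address, and stores the role of $c$ otherwise. By Conditions 1–3, each name occupies at most a $2\Lambda/M$ fraction of $\Omega$. This bounds the load.

For $f,f'\in\mathcal H$, let $Z(f,f')$ be the fraction of $b\in\mathcal B$ for which $f(b)$ and $f'(b)$ have the roles 0 and 1, in either order. Its expectation is $\frac29\mathrm{dist}(f,f')$. Changing one role changes it by at most $2\Lambda/M$. By McDiarmid's inequality,
$$Z(f,f')\ge\tfrac29\,\mathrm{dist}(f,f')-\xi \tag{2}$$
fails with probability at most $\exp(-\xi^2M/(2\Lambda^2))$.

So with probability $1-o(1)$, (2) holds for all pairs and there are at least $M/4$ addresses. The mean density has expectation $1/2$ and variance at most $(2\Lambda/M)/6$. It therefore satisfies the stated bound with probability at least $5/6$. Fix roles with all these properties.

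Given $\mathbf y$, the reader draws $\kappa$. The *loss* of $f'\in\mathcal H$ is the fraction of $b$ for which $f'(b)$ has a role in $\{0,1\}$ different from $\mathbf y_{\kappa(b)}$. Using $O(\xi^{-2}\log(2|\mathcal H|/\xi))$ random queries, the reader estimates all losses to within $\xi$, except with probability $\xi$. Let $\hat f$ minimize the estimate. The reader outputs $\mathbf y_{\kappa(b)}$ for a uniform $b\in\hat f^{-1}(c)$.

Suppose $\mathrm{dist}(\mathbf y,\mathbf x_{\mathbf w}\circ\pi)\le\rho=\xi^2$, and put $f=\lambda\pi\kappa$. Except with probability $\Lambda/M+2\xi$, three things hold: $f\in\mathcal H$, the estimates are accurate, and at most a $\xi$ fraction of $\mathcal B$ is mapped to corrupted positions.

In that case $f$ has loss at most $\xi$, so $\hat f$ has loss at most $3\xi$. Hence $Z(f,\hat f)\le4\xi$, and (2) gives $\mathrm{dist}(f,\hat f)\le23\xi$. The output is thus correct unless $b$ lies in a set of density at most $24\xi$. For a uniform address, each $b$ is chosen with probability at most $4\Lambda/|\mathcal B|$. The total error is $O(\xi)$, which is at most $\log^{-3}N$. $\square$

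## 7 Applications

All the applications follow one recipe. We construct a memory at each available scale, and apply Theorem 5.2. For a given $\epsilon$ we use the power of two $\delta\in[50\epsilon,100\epsilon)$, since an $\epsilon$-tester is also a $(\delta/50)$-tester. For a group with no available scale, $\Pi_G$ is the set of all inputs.

### 7.1 Finite dimension

*Proof (of Theorem 3.1, Part 1, general alphabets).* Let $D$ be as in Definition 2.3. Consider a group whose levels of degree greater than $D$ have total weight exactly $K$. Select these levels, and let $m$ be the least of their letter counts.

The value $m$ is unbounded over such groups in $\mathcal G$. Otherwise, since a selected level with $m$ letters per part has degree at most $m^K$, a larger $D$ would show that the dimension is at most $K-1$.

For each sufficiently small scale with $\delta^{-2}\le m$, apply Lemma 6.1 with
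$$q=\left\lfloor\delta^{-2}/\log^4(1/\delta)\right\rfloor,\qquad u=\lceil\ln q\rceil,\qquad\rho=\log^{-5}q .$$
Then $N=\Theta(q^K)$ and $Q=O(q\log q)$. The error is $O(\log^{-4}q)$, which is at most $\log^{-3}N$. Add an unused symbol 1 to the alphabet, so that the mean density and the load are zero. The memory fits scale $\delta$. Theorem 5.2 with $d=0$ now gives the lower bound $\tilde\Omega(\epsilon^{-2K})$ whenever $m\ge\epsilon^{-2}$. $\square$

### 7.2 Graphs, hypergraphs and tensors

**Theorem 7.1.** *Fix $a$ and $\ell$ with $k=a\ell\ge2$. For each $m$ there is a Boolean property on $\binom{[m]}a^\ell$, invariant under $S_m\wr S_\ell$, that has an $\epsilon$-tester with $O(\epsilon^{-2})$ queries for every $\epsilon$. For all sufficiently small $\epsilon$ and all $m\ge\epsilon^{-2}$, its non-adaptive $\epsilon$-testers need $\tilde\Omega(\epsilon^{-2k})$ queries.*

*Proof.* Color each part as evenly as possible with $q$ colors. Name a position by the multiset of its $k$ colors. Then $q^k/k!\le M\le q^k$.

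Choose $k$ disjoint random lists of $s$ letters each, with $a$ lists in every part. Let $\mathcal B=[s]^k$, and let $\kappa(b)$ consist of the $b_i$-th letter of the $i$-th list, for $i=1,\ldots,k$. Let $\mathcal H$ consist of the maps
$$b\mapsto\{c_1(b_1),\ldots,c_k(b_k)\},$$
where each $c_i:[s]\to[q]$ takes every value between $s/(2q)$ and $2s/q$ times.

For a suitable $s=O(q\log q)$ and for $m\ge as$, the Chernoff bound for sampling without replacement shows that $\lambda\pi\kappa\in\mathcal H$ except with probability $q^{-k}$. So this is a chart with $\Lambda=2^kk!$ and $\log|\mathcal H|=O(q\log^2q)$. Since $k\ge2$, Lemma 6.3 applies. It gives $N=\Theta(q^k)$ and $Q=O(q\log^{11}q)$.

For each sufficiently small scale with $\delta^{-2}\le m$, take $q=\lfloor\delta^{-2}/\log^{14}(1/\delta)\rfloor$. The load is $O(q^{-2})\le\delta^3$, and the mean density is within $O(1/q)\le\delta/2$ of $1/2$. The memory fits scale $\delta$. Apply Theorem 5.2 with $d=1/2$. $\square$

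The case $\ell=1$ gives graphs and uniform hypergraphs. The case $a=1$ gives matrices and tensors. A class of primitive groups of finite dimension $K$ contains subgroups of these groups with $k=K$ and $m$ unbounded. So Theorem 7.1 also proves the Boolean assertion in Part 1 of Theorem 3.1.

### 7.3 Infinite dimension

*Proof (of Theorem 3.1, Part 2).* We construct Boolean memories with $N\le n$ unbounded, with $Q$ and $1/\rho$ polylogarithmic in $N$, and with load $O(1/N)$.

This suffices. Such a memory fits a scale $\delta=\Theta(\log^{-C}N)$, for an absolute constant $C$. After exchanging 0 and 1 if necessary, its mean density is at most $1/2$. Theorem 5.2 with $\mathcal S=\{\delta\}$ then gives the result at $\epsilon=\delta/50$.

Since the dimension is infinite, one of the following three quantities is unbounded in $\mathcal G$.

**1. The degree of a non-Cameron level.** Let its component $P$ have degree $M$. Take $\mathcal B=\mathcal C$ to be the set on which $P$ acts, and let $\lambda$ be the identity. Let $\kappa$ be a uniform element of $P$, and let $\mathcal H=P$. This is a chart with $\Lambda=1$. By Theorem 2.1, $\log|\mathcal H|=O(\log^2M)$. Apply Lemma 6.3.

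**2. The weight $k$ of a Cameron level.** Let $s=\lfloor k/2\rfloor$. Assign each letter a vector in $\mathcal C=\mathbb F_2^s$, and name a child by the sum of its vectors. Choose $k$ disjoint random ordered pairs of letters, with $a$ pairs in every part. For $b\in\mathcal B=\mathb F_2^k$, let $\kappa(b)$ take from the $i$-th pair the letter indicated by $b_i$.

The map $\lambda\kappa$ is affine. If the vectors are independent and uniform, it fails to be onto with probability at most $2^{s-k}\le2^{-s}$. Fix vectors for which this bound holds over $\kappa$ alone. Applying an element of the component preserves the distribution of $\kappa$, up to the order of the pairs.

So the surjective affine maps form the family $\mathcal H$ of a chart with $\Lambda=1$ and $\log|\mathcal H|=O(k^2)$. Apply Lemma 6.3.

**3. The number $h$ of levels.** Merge consecutive levels to obtain $J+2$ levels, each of degree at least $h^3$, where $J=\Theta(h/\log h)$. Call the blocks at depth $J$ *cells*. Apply Lemma 6.1 to the action on cells, with $q=2$, $u=h$, and $J$ levels of weight 1. This stores $N=2^J$ bits. Each cell holds a symbol of $L=J+1$ bits $b_0,\ldots,b_{L-1}$.

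We write this symbol in the last two levels. Divide the children of the cell as evenly as possible into $L$ classes. In each child of class $j$, set an initial $(2j+b_j)/(2L)$ fraction of the positions to 1, rounding down, and set the rest to 0.

To decode a cell, sample $h^3$ of its children and $h^3$ positions in each. Round each empirical density to a multiple of $1/(2L)$. On an uncorrupted cell this recovers the symbol except with probability $2^{-\Omega(h)}$.

Each of these $h^6$ queries is uniform in the cell. So at distance $\rho$, the expected fraction of wrongly decoded cells is at most $h^6\rho+2^{-\Omega(h)}$. The error bound of Lemma 6.1 is linear in that fraction. For $\rho=h^{-12}$ the reader's error is therefore $O(h^{-4})\le\log^{-3}N$.

The reader makes $\mathrm{poly}(h)$ queries. The load is at most $(1/2+h^{-3})^J=O(1/N)$. $\square$

### 7.4 Affine-invariant properties

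For affine groups the exponential gap holds at every small $\epsilon$.

**Theorem 7.2.** *There is an affine-invariant property of functions $\mathbb F_2^t\to\{0,1\}$ that has an $\epsilon$-tester with $O(\epsilon^{-2})$ queries for every $\epsilon$. For all sufficiently small $\epsilon$ and all $t\ge\epsilon^{-1/10}$, its non-adaptive $\epsilon$-testers need $2^{\Omega(\epsilon^{-1/10})}$ queries.*

*Proof.* Consider a sufficiently small scale with $s=\lfloor\delta^{-1/10}\rfloor\le t$. Let $\lambda$ be the projection onto the first $s$ coordinates, and let $\kappa:\mathbb F_2^{2s}\to\mathbb F_2^t$ be a uniform affine map. For every affine bijection $\pi$, the map $\lambda\pi\kappa$ is a uniform affine map. It is onto except with probability $2^{-s}$.

This gives a chart with $\Lambda=1$, $M=2^s$ and $\log|\mathcal H|=O(s^2)$. The memory of Lemma 6.3 has $Q\log^2N=O(s^{13})$, $\rho=s^{-8}$ and load $O(2^{-s})$, so it fits scale $\delta$. Its mean density is within $O(2^{-s/2})$ of $1/2$. Apply Theorem 5.2 with $d=1/2$. $\square$

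**Remark.** Our testers have two-sided error. We do not determine the gap for one-sided testers. Nor do we determine the exact exponent over the Boolean alphabet for general imprimitive classes of finite dimension.

## A Some proofs

*Proof (of Proposition 2.2).* Replace $H$ by its image in $\mathrm{Sym}(F)\times\mathrm{Sym}(F')$. The kernel of the action on $F'$ induces a normal subgroup of the group induced on $F$. That subgroup is either trivial or contains $\mathrm{Alt}(F)$.

Suppose it contains $\mathrm{Alt}(F)$, so that $H\ge\mathrm{Alt}(F)\times1$. The commutator subgroup of $H$ lies in $\mathrm{Alt}(F)\times\mathrm{Alt}(F')$ and projects onto $\mathrm{Alt}(F')$. Hence $H$ contains the whole product, which is the second alternative. The same argument applies with $F$ and $F'$ exchanged.

Otherwise both kernels are trivial, and $H$ is the graph of an isomorphism between the two induced groups. Every isomorphism between alternating or symmetric groups of degree at least 7 comes from a bijection of the underlying sets. This bijection is equivariant. It is unique because the alternating group has trivial centralizer in the symmetric group.

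Finally, an equivariant bijection forces the two kernels to coincide, so the alternatives exclude each other. $\square$
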